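# Universal Filters and Complete Spectra from a Distribution of Parametrized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ji, Xia and Tay process a heterogeneous graph with edge-type adjacency matrices $A_1,\dots,A_\omega$ by running an ordinary graph model on $A_\lambda=\sum_i\lambda_iA_i$ and averaging over $\lambda$. We determine what this reduction retains on almost all heterogeneous graphs with $n$ nodes. With two edge types, any $n$ distinct values of $\lambda$ realize every symmetric linear operator as an averaged polynomial filter, and fewer values never suffice. With three or more types, the eigenvalues of a single $A_\lambda$ with generic $\lambda$ determine the graph up to isomorphism. This proves the analogue of Haemers' conjecture for three fixed edge weights. Both results follow from a new theorem on discrete random matrices: with high probability, the whole complex pencil of the graph is transversal to the rank stratification of symmetric matrices. Its one-type case is the simple spectrum theorem of Tao and Vu.

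## 1. Introduction

Graph neural networks (GNNs) and graph signal processing (GSP) build their filters from a shift operator. A heterogeneous graph supplies one operator for each edge type, and these do not commute. The usual response is to use their ordered products, called meta-paths (Yun et al., 2019; Butler et al., 2022; He et al., 2024). The number of meta-paths grows exponentially with their length.

Lee et al. (2024), building on Ji et al. (2023), proceed differently. Their model EMGNN merges the edge types into one weighted graph $A_\lambda$, uses it in every layer, and averages the output over a learned distribution of $\lambda$. The powers of $A_\lambda$ combine all orderings of the same edge types, so the construction appears to discard most meta-path information. Yet it competes with meta-path models in their experiments. Their theorems concern continuity and optimization. They leave open how much a distribution gains over one graph, and how much of the heterogeneous graph survives the merging.

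For matrices with continuous random entries, such questions can be approached through the algebraic geometry of generic determinants. Graphs are harder. Degenerate pencils form a hypersurface whose degree grows with $n$, and it could contain most matrices with entries $0$ and $1$. Even for one edge type, excluding this was a conjecture of Babai, proved by Tao & Vu (2017). With several types, degeneracy must be excluded at a continuum of parameters simultaneously. We prove the following.

- Almost every heterogeneous graph has a transversal pencil (Theorem 1). For two types, this implies that the eigenvalues of $\lambda A_1+(1-\lambda)A_2$ never cross as $\lambda$ ranges over $\mathbb R$.
- For two types, a distribution on $s\le n$ graphs gives a filter space of dimension exactly $sn-\binom s2$. At $s=n$ this is the space of all symmetric matrices (Theorem 2).
- For at least three types, the spectrum of one generic parametrized graph identifies almost every heterogeneous graph (Theorem 3).
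- For at least two types, linear networks with sum readout identify almost every graph together with arbitrary node features (Theorem 4).

Appendix A lists notation, Appendix B discusses related work, and Appendix C contains the longer proofs.

## 2. Preliminaries

### 2.1. Heterogeneous Graphs and Their Pencils

A *heterogeneous graph* $G$ on $[n]=\{1,\dots,n\}$ gives each pair of distinct nodes either no edge or an edge of one of $\omega$ types. Isomorphisms must preserve types. Let $A_i$ be the adjacency matrix of type $i$, and put $A_0=I$. For $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^\omega$, the *parametrized graph* has adjacency matrix $A_\lambda=\sum_{i\ge1}\lambda_iA_i$. The *pencil* of $G$ and its determinant are
$$M(z)=\sum_{i=0}^{\omega}z_iA_i,\qquad f(z)=\det M(z),\qquad z\in\mathbb C^{\omega+1}.$$
Knowing $f$ is equivalent to knowing the spectrum of every $A_\lambda$.

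### 2.2. Filters over a Distribution of Graphs

For a distribution $\mu$ on $\Lambda$, the filters of Ji et al. (2023) are the matrices $\mathbb E_{\lambda\sim\mu}[P_\lambda(A_\lambda)]$. Here $P_\lambda$ is a polynomial of degree less than $n$, with bounded measurable coefficients. Let $\mathcal F_\mu$ be the space of these filters.

A symmetric matrix $Y$ is orthogonal to $\mathcal F_\mu$ exactly when $\operatorname{tr}(YA_\lambda^k)=0$ on the support of $\mu$ for all $k<n$. Hence
$$\mathcal F_\mu=\operatorname{span}\{A_\lambda^k:\ \lambda\in\operatorname{supp}\mu,\ 0\le k<n\}.\tag{1}$$
By the Cayley–Hamilton theorem, higher degrees add nothing.

## 3. The Problem Formulation

### 3.1. Almost All Heterogeneous Graphs

Some graphs must be excluded. Every filter commutes with the automorphisms of $G$, and non-isomorphic cospectral graphs exist.

Fix $\omega$ and positive numbers $p_0,\dots,p_\omega$ with sum $1$. Independently for each pair of nodes, place no edge with probability $p_0$ and an edge of type $i$ with probability $p_i$. Equal $p_i$ give the uniform distribution on heterogeneous graphs. We say that *almost every* $G$ has a property if it fails with probability $O(n^{-C})$ for every fixed $C$. Deleting some edge types gives another model of the same form.

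### 3.2. Transversality

**Definition 1.** A point $z\ne0$ is *degenerate* if there is a nonzero complex symmetric matrix $Y$ with
$$M(z)Y=0,\qquad \operatorname{tr}(YA_i)=0\quad(0\le i\le\omega).$$
The pencil is *transversal* if it has no degenerate point.

If $M(z)$ has corank $r$, the symmetric solutions of $M(z)Y=0$ form a space of dimension $\binom{r+1}2$. This is the conormal space to the manifold of symmetric matrices of corank $r$, which explains the name.

**Theorem 1.** *For every $\omega\ge1$, almost every $G$ has a transversal pencil.*

***Discussion:*** When $M(z)Y=0$, we have $\sum_iz_i\operatorname{tr}(YA_i)=0$. So at most $\omega$ of the trace conditions are independent, and a transversal pencil satisfies
$$\binom{r+1}{2}\le\omega\quad\text{whenever $z\neq0$ and $M(z)$ has corank } r.\tag{2}$$
For $\omega=1$, the theorem says that a random graph has simple spectrum. For $\omega=2$, every nonzero complex combination of $A_1,A_2$ has only one-dimensional eigenspaces. Thus the non-crossing rule of von Neumann & Wigner (1929) holds for random graphs.

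## 4. The Main Results and Their Derivation

### 4.1. Universal Filters

Let $W_{a,b}$ be the sum of all products of $a$ factors $A_1$ and $b$ factors $A_2$.

**Theorem 2.** *Let $\omega\ge2$. For almost every $G$, the matrices $W_{a,b}$ with $a+b<n$ form a basis of $\mathrm{Sym}_n(\mathbb R)$, and the following hold for all $\mu$.*

*(a) If $\omega=2$ and $s=\min(n,|\operatorname{supp}\mu|)$, then $\dim\mathcal F_\mu=sn-\binom s2$.*

*(b) If $\mu$ has a density on $\Lambda$, then $\mathcal F_\mu=\mathrm{Sym}_n(\mathbb R)$.*

*Proof.* Apply Theorem 1 to types $1$ and $2$. Let $Y$ be symmetric and orthogonal to the given $W_{a,b}$. For $y\in\mathbb C^2\setminus\{0\}$, put $A_y=y_1A_1+y_2A_2$. Then
$$A_y^k=\sum_{a+b=k}y_1^ay_2^b\,W_{a,b},\tag{3}$$
so $Y$ is orthogonal, under the trace form, to all polynomials in $A_y$.

By (2), the eigenspaces of $A_y$ are one-dimensional. Its centralizer is therefore the $n$-dimensional space of polynomials in $A_y$, all of which are symmetric. Hence $X\mapsto A_yX-XA_y$ maps skew-symmetric matrices injectively to symmetric ones. Its image is orthogonal to the centralizer and has dimension $\binom{n+1}2-n$. It is thus the full orthogonal complement.

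It follows that $Y=A_yX(y)-X(y)A_y$ for a unique skew-symmetric $X(y)$. The function $X$ is holomorphic on $\mathbb C^2\setminus\{0\}$ and homogeneous of degree $-1$. By Hartogs' theorem it extends to the origin, so it vanishes. Thus $Y=0$. There are $\binom{n+1}2$ matrices $W_{a,b}$, so they form a basis.

For (a), use (3) and the Vandermonde determinant. The $k$-th powers in (1) span a subspace of dimension $\min(s,k+1)$ in $\operatorname{span}\{W_{a,b}:a+b=k\}$. Summing over $k<n$ gives the formula.

For (b), a homogeneous polynomial $\operatorname{tr}(YA_\lambda^k)$ that vanishes on $\operatorname{supp}\mu$ vanishes identically. So a matrix orthogonal to $\mathcal F_\mu$ is orthogonal to the basis. ∎

**Remark 1.** One graph gives at most $n$ dimensions, whatever its weights. A distribution on $n$ graphs reproduces every symmetric meta-path filter of any length. It can also map any nonzero signal to any target.

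### 4.2. Complete Spectra

Call $\lambda$ *generic* if $\lambda_2/\lambda_1,\dots,\lambda_\omega/\lambda_1$ are algebraically independent over $\mathbb Q$. A sample from any density on $\Lambda$ is almost surely generic. Primes on symbols will denote the objects attached to a second heterogeneous graph $G'$ on $[n]$ with $\omega$ types.

**Theorem 3.** *Let $\omega\ge3$. Almost every $G$ has the following property. If $f'=f$, then $G'\cong G$. In particular, if $A'_\lambda$ and $A_\lambda$ have the same eigenvalues for one generic $\lambda$, then $G'\cong G$.*

The graph $G'$ is arbitrary and need not be typical.

**Example 1.** By the Lindemann–Weierstrass theorem, $e$ and $e^{\sqrt2}$ are algebraically independent. So among graphs with edge weights in $\{1,e,e^{\sqrt2}\}$, almost every one is determined by its adjacency spectrum.

The proof has a geometric step and an arithmetic step, established in Appendices C.2 and C.3. Write $h(z)=\mathbf 1^\top\operatorname{adj}M(z)\,\mathbf 1$.

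**Proposition 1.** *Let $n\ge3$, let $M$ be transversal, and suppose $f'=f$. Assume either $\omega=3$, or $\omega=2$ and $h'=h$. Then some invertible complex matrix $Q$ satisfies $A_iQ=QA_i'$ for all $i$.*

A subspace $W\subset\mathbb F^n$ is *isotropic* if $u^\top v=0$ for all $u,v\in W$.

**Proposition 2.** *Let $\omega\ge2$. For almost every $G$, there is no prime $q$ for which $A_1$ and $A_2$ have a common nonzero isotropic invariant subspace over $\overline{\mathbb F}_q$.*

*Proof of Theorem 3.* Each coefficient of $f-f'$, viewed as a polynomial in $z_0$, is a homogeneous integer polynomial in $z_1,\dots,z_\omega$. Equality of spectra at a generic $\lambda$ therefore gives $f=f'$.

For each $j\ge3$, apply Theorem 1 and Proposition 1 to types $1,2,j$, obtaining $Q_j$. By Theorem 2, only scalars commute with both $A_1$ and $A_2$. Hence the solutions of $A_1Q=QA_1'$, $A_2Q=QA_2'$ form a line. This line contains every $Q_j$ and is defined over $\mathbb Q$. Choose on it an integer matrix $Q$ whose entries have greatest common divisor $1$. Then $A_iQ=QA_i'$ for all $i$.

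Transposing these identities shows that $QQ^\top$ commutes with $A_1,A_2$. So $QQ^\top=Q^\top Q=mI$ for a positive integer $m$. If a prime $q$ divided $m$, the columns of $Q$ modulo $q$ would span a nonzero isotropic invariant subspace. Proposition 2 therefore gives $m=1$, and $Q$ is a signed permutation matrix. Taking entrywise absolute values in $A_i'=Q^\top A_iQ$ gives an isomorphism. ∎

### 4.3. A Brief Discussion on Readout

Give a linear network the constant feature $\mathbf 1$ and a node signal $\mathbf x$. After $k$ shifts, sum readout returns the pair $\mathbf 1^\top A_\lambda^k[\mathbf 1,\mathbf x]$. For these outputs, two edge types suffice.

**Theorem 4.** *Let $\omega\ge2$. Almost every $G$ has the following property. Let $G'$ and $\mathbf x,\mathbf x'\in\mathbb R^n$ satisfy*
$$\mathbf 1^\top A_\lambda^k[\mathbf 1,\mathbf x]=\mathbf 1^\top (A'_\lambda)^k[\mathbf 1,\mathbf x']\qquad(\lambda\in\Lambda,\ 0\le k<2n).$$
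*Then some isomorphism from $G$ to $G'$ carries $\mathbf x$ to $\mathbf x'$.*

*Proof.* The difference of the two sides satisfies a linear recurrence of order $2n$ in $k$, so it vanishes for all $k$. Expanding $\mathbf 1^\top M(z)^{-1}\mathbf 1$ in powers of $1/z_0$ gives $h/f=h'/f'$.

The restriction of $f$ to types $1,2$ defines a smooth plane curve (Appendix C.2), so $f$ is irreducible. The polynomial $h$ is nonzero of degree $n-1$. Hence $f$ divides $f'$, and so $f=f'$ and $h=h'$.

For $\omega\ge3$, Theorem 3 gives $G\cong G'$. For $\omega=2$, Proposition 1 supplies $Q$, and the proof of Theorem 3 applies from there. After relabelling, $G'=G$. Theorem 2 then gives $\mathbf 1^\top S(\mathbf x-\mathbf x')=0$ for every symmetric $S$, so $\mathbf x=\mathbf x'$. ∎

## 5. Conclusion

On almost every heterogeneous graph, merging edge types through a distribution of weights retains all symmetric linear filters and the isomorphism class of the graph. With three types, the eigenvalues alone retain the latter.

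These are exact statements for unnormalized adjacency matrices in a dense random model. They give no condition numbers and no guarantee for training. We do not know whether Theorem 3 holds for $\omega=2$. For $\omega=1$, it would give Haemers' conjecture, which we do not settle.

## A. List of Notations

| Object | Notation |
|---|---|
| Pencil and its determinant | $M(z)$, $f(z)$ |
| Principal submatrix on a node set $P$ | $M_P$ |
| Euclidean, operator and Frobenius norms | $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ |
| Distance from $t$ to $\mathbb Z$ | $\lVert t\rVert_{\mathbb T}$ |
| $\exp(2\pi\mathrm it)$ | $\mathrm e(t)$ |
| Positive constants independent of $n$ | $c$, $C$ |

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Transposes never include complex conjugation. In probabilistic arguments, $n$ is sufficiently large.

## B. Related Work

Ji et al. (2023) introduced averaged filters and represented them as bi-polynomial filters. They noted that a composition of such filters need not be one. Theorem 2 identifies the filter space for almost every graph. Once the distribution has enough support, symmetry is the only obstruction.

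Haemers' conjecture states that almost all graphs are determined by their adjacency spectrum (van Dam & Haemers, 2003). Koval & Kwan (2024) constructed exponentially many such graphs. Xiang (2026a) constructed a different graph matrix whose spectrum determines almost all graphs. Xiang (2026b) proved the conjecture for the generalized spectrum, which amounts to adding $\mathbf 1\mathbf 1^\top$ to the pencil. Theorem 4 is a typed counterpart of that result.

Theorem 3 uses no such additional information. For the generalized spectrum, the walk matrix makes the conjugating matrix rational (Wang & Xu, 2006; see Lvov & Van Werde, 2026). Cospectrality alone does not do so. In Theorem 3, rationality comes from the topology of the surface $f=0$. The subsequent reduction modulo a prime follows Wang and Xu.

Grøsfjeld et al. (2018) study the complex parameters at which Gaussian pencils have eigenvalues of algebraic multiplicity two. For two-type random graphs, Theorem 1 shows that the eigenspaces remain one-dimensional at all such parameters.

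Several of our tools are borrowed.

- The deterministic step in Theorem 2 parallels the completeness criterion of Bolsinov (1992).
- Proposition 1 uses the classical theory of symmetric determinantal representations (Catanese, 1981; Beauville, 2000).
- Lemma 1 uses the method of Halász (1977) and maximal principal minors, as in Mehrmann & Poloni (2012).
- Lemma 2 combines least common denominators (Rudelson & Vershynin, 2008; Vershynin, 2014), outlier removal (Dunagan & Vempala, 2004) and random rounding (Livshyts, 2021).
- Decoupling for random symmetric matrices goes back to Costello et al. (2006).
- Nelson (2018) counted zero patterns across all characteristics.

## C. Theoretical Discussions

### C.1. The Proof of Theorem 1

We reduce degeneracy to a condition on a Schur complement of bounded size and its first derivatives. We then show that their off-diagonal entries behave like continuous random variables at every polynomial scale. Degeneracy imposes $\omega+1$ conditions on $\omega$ parameters, so a net argument will exclude it.

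We use three standard facts.

**(F1)** If a real random variable $X$ has two atoms at distance $t$, each of mass at least $\min_ip_i$, then $|\mathbb E\,\mathrm e(X)|\le\exp(-c\|t\|_{\mathbb T}^2)$.

**(F2)** For a random $X\in\mathbb R^d$, an event $\mathcal E$ and a set $Q$ of diameter $O(\epsilon)$, Esseen's inequality gives
$$\mathbb P(\mathcal E,\ X\in Q)\le C\epsilon^d\int_{|\phi|<1/\epsilon}\big|\mathbb E\,1_{\mathcal E}\,\mathrm e(\phi\cdot X)\big|\,d\phi .$$

**(F3)** Except with probability $e^{-cn}$, we have $\|A_i-p_i\mathbf 1\mathbf 1^\top\|=O(\sqrt n)$ for all $i\ge1$.

At a degenerate point, $(z_1,\dots,z_\omega)\ne0$. By scaling and a union bound over types, we may assume $z_1=1$ and $|z_i|\le1$ for $i\ge1$. By (F3), $M(z)=z_0I+E+\beta\mathbf 1\mathbf 1^\top$ with $\|E\|\le K\sqrt n/10$ for a constant $K$.

If $|z_0|>K\sqrt n$, the kernel is spanned by $v=(I+E/z_0)^{-1}\mathbf 1$. Since $|v-\mathbf 1|\le\sqrt n/9$, we have $\operatorname{tr}(vv^\top)\ne0$, contradicting degeneracy. It remains to treat
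$$\mathcal Z=\{z:\ z_1=1,\ \ |z_i|\le1\ (i\ge2),\ \ |z_0|\le K\sqrt n\}.$$
On this set, $\|M(z)\|\le2n$.

***Reduction to bounded size.***

**Lemma 1.** *For all $C,k_0$ there is $k_1$ such that the following holds with probability $1-O(n^{-C})$. Every $z\in\mathcal Z$ admits a set $P$ with $k_0\le|P|\le k_1$ and $\|M_{P^c}(z)^{-1}\|\le n^7$.*

*Proof.* By first deleting $k_0$ fixed nodes and enlarging $K$, we may assume $k_0=0$. Fix $z$ and write $M=M(z)$.

Let $v$ be a unit vector with at most $\sqrt n$ nonzero entries. One entry has modulus at least $n^{-1/4}$. The coordinates of $Mv$ outside the support are independent. Each has modulus at least $n^{-1/4}/2$ with probability at least $\min(p_0,p_1)$. So $|Mv|\ge2$ except with probability $e^{-cn}$. A net of size $e^{O(\sqrt n\log n)}$ gives $|Mv|\ge1$ for all such $v$. Consequently, except with probability $e^{-cn}$,
$$|v|=1,\ |Mv|\le\tfrac14\ \Longrightarrow\ v\text{ has norm at least }\tfrac1{8n}\text{ outside any }\sqrt n\text{ coordinates}.\tag{4}$$

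Fix $k$, and suppose $M$ has more than $k$ singular values at most $\delta=2n^{-3}$. Take a unit $v$ with $|Mv|\le\delta$, and a node $j$ with $|v_j|\ge n^{-1/2}$. Let $N$ be $M$ with node $j$ deleted, and let $\xi$ be column $j$ without its diagonal entry. Let the columns of $U$ be the $k$ lowest right singular vectors of $N$.

The min-max principle gives $\|NU\|\le\delta$. Also $|Nv_{-j}+v_j\xi|\le\delta$. Since $N$ is symmetric,
$$|U^\top\xi|\le2\delta\sqrt n\le n^{-2}.\tag{5}$$

Now fix $j$, and condition on $N$ satisfying $\|NU\|\le\delta$ and its version of (4). After deleting at most $\sqrt n/2$ rows, $U$ has least singular value at least $1/(8n)$. Among the remaining rows, choose $k$ whose determinant has maximal modulus. By Cramer's rule, the others are combinations of these with coefficients of modulus at most $1$. So the chosen block has least singular value at least $n^{-2}$. Repeating gives $b=\lfloor\sqrt n/(2k)\rfloor$ disjoint blocks.

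By (F1), (F2) and Hölder's inequality, the probability of (5) is at most a constant times the largest, over blocks $T$, of the averages of
$$\exp\Big(-cb\sum_{l\in T}\|\operatorname{Re}(U\phi)_l\|_{\mathbb T}^2\Big)\qquad\text{over }\{\phi\in\mathbb C^k:|\phi|<n^2\}.$$
This function is periodic under a lattice with cells of diameter $O(n^2)$, and its mean on a cell is $O(b^{-k/2})$. Summing over $j$ gives probability $O(n^{1-k/4})$.

An $n^{-5}$-net of $\mathcal Z$ has size $O(n^{10\omega+1})$. For large $k$, with probability $1-O(n^{-C})$, every $M(z)$ with $z\in\mathcal Z$ therefore has at most $k$ singular values at most $n^{-3}$.

Put $\tau=n^{-5}$, and choose $P$ maximizing $\tau^{|P|}|\det M_{P^c}|$. Let $\Gamma=M_{P^c}^{-1}$, and let $S$ be the Schur complement on $P$. Maximality gives $|\det\Gamma_T|\le\tau^{-|T|}$ and $|\det S_T|\le\tau^{|T|}$ for all principal submatrices. Taking $|T|=1,2$ and using symmetry gives $\|\Gamma\|\le2n/\tau\le n^7$ and $\|S\|\le2n\tau\le n^{-3}$. The second bound gives $M$ at least $|P|$ singular values at most $n^{-3}$. Hence $|P|\le k$. ∎

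***Absence of arithmetic structure.*** Put $a=1/100$. Call a vector in $\mathbb R^n$ *spread* if it has norm at least $n$ outside every set of at most $n^{1-a/2}$ coordinates.

**Lemma 2.** *Fix $F\in\mathbb R^{n\times4}$ and real $4\times4$ matrices with $T_1=I$, $\|T_0\|=O(\sqrt n)$ and $\|T_i\|=O(1)$ for $i\ge2$. Let $R=n^C$ with $C\ge2$ fixed. Except with probability $e^{-n}$, the following holds. If $V\in\mathbb R^{n\times4}$ and $\phi\in\mathbb R^4$ satisfy*
$$\sum_{i=0}^\omega A_iVT_i=F,\qquad\|V\|_F\le R,\qquad|\phi|\le R,$$
*and $V\phi$ is spread, then $\operatorname{dist}(V\phi,\mathbb Z^n)^2\ge n^a$.*

*Proof.* Suppose $V,\phi$ violate the conclusion. Round the entries of $V$ to multiples of $R^{-3}$. The equation then holds with Frobenius error at most $1/R$, and $V\phi$ moves by at most $1$. Write the rows of $V$ as $v_j^\top$.

*Trimming.* For $\mathcal I\subset[n]$, let $\Sigma=R^{-2}I+\sum_{j\in\mathcal I}v_jv_j^\top$. Start with $\mathcal I=[n]$, and repeatedly remove an index with $v_j^\top\Sigma^{-1}v_j>n^{a-1}$. Each removal multiplies $\det\Sigma$ by at most $1-n^{a-1}$. The determinant stays between $R^{-8}$ and $(5R^2)^4$, so there are $O(n^{1-a}\log n)$ removals. At the end,
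$$v_j^\top\Sigma^{-1}v_j\le n^{a-1}\qquad(j\in\mathcal I).\tag{6}$$

*The first resonance.* Let $\Phi(\psi)=\sum_{j\in\mathcal I}\|\psi\cdot v_j\|_{\mathbb T}^2$. Call $\psi$ *resonant* if $\Phi(\psi)\le n^{2a}$ and $\psi^\top\Sigma\psi\ge n^{1-a}/4$. Then $\phi$ is resonant. Let $\phi_*$ be a shortest resonant vector, so that $1/R\le|\phi_*|\le R$. Let $D$ be the power of two with $D\le|\phi_*|<2D$.

If $|\psi|<D$ and $\Phi(\psi)\le n^{2a}$, then $\psi^\top\Sigma\psi<n^{1-a}/4$. By (6), $|\psi\cdot v_j|\le1/2$ for all $j\in\mathcal I$. Hence $\psi^\top\Sigma\psi\le\Phi(\psi)+1$.

Sample each index of $\mathcal I$ with probability $n^{-a}$. Chernoff's bound on an $R^{-3}$-net of the ball $|\psi|\le R$ gives a set $\mathcal J\subset\mathcal I$ of size at most $2n^{1-a}$ with the following property. For every $|\psi|<D$,
$$\sum_{j\in\mathcal J}\|\psi\cdot v_j\|_{\mathbb T}^2\ge n^a/4\qquad\text{or}\qquad\psi^\top\Sigma\psi\le2n^{2a}.\tag{7}$$

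*Coarse rounding.* Let $\delta=1/(D\sqrt n)$. In the rows of $\mathcal I\setminus\mathcal J$, round each entry independently and without bias to an adjacent multiple of $\delta$. Since $\|A_i\|_F\le n$ for $i\ge1$ and $\|T_0\|=O(\sqrt n)$, some outcome $V'$ satisfies
$$\Big\|\sum_iA_iV'T_i-F\Big\|_F=O(n\delta)=O(\sqrt n/D).$$
Put $\tau=n^{(3a-1)/2}$. Call $j\in\mathcal I\setminus\mathcal J$ *regular* if row $j$ of this residual has norm $O(n^{a/2}/D)$ and $\|\phi_*\cdot v_j\|_{\mathbb T}\le\tau$. By Markov's inequality, all but $O(n^{1-a}\log n)$ indices of $[n]$ are regular.

Let a *label* record $\mathcal J$, the regular set, $D$, $\Sigma$, the non-regular rows of $V'$, and a rounding $\tilde\phi$ of $\phi_*$ to $R^{-3}\mathbb Z^4$. There are $e^{o(n)}$ labels, and (7) depends only on the label. Fix a label that can occur. Let $s_1^2,\dots,s_4^2$ be the eigenvalues of $\Sigma$, and put $\Delta=\prod_l(1+Ds_l)=n^{O(1)}$.

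*Counting.* Consider the cube of side $\delta$ centred at a regular row of $V'$. By (6), it lies in a fixed ellipsoid with semi-axes $C'(s_ln^{(a-1)/2}+\delta)$, for a constant $C'$. The ellipsoid has volume $O(\delta^4n^{2a}\Delta)$. The cube also lies in $\{v:\|\tilde\phi\cdot v\|_{\mathbb T}\le2\tau\}$.

By resonance, $\tilde\phi\cdot v$ ranges over an interval of length $w\ge1/2$ on the ellipsoid. Its density for uniform $v$ is $O(1/w)$. So the last condition holds on an $O(\tau)$ fraction of the ellipsoid. Each regular row therefore has $O(\tau n^{2a}\Delta)$ possible values.

*Probability.* Fix $V'$, and condition on all pairs except those joining $\mathcal J$ to regular nodes. The regular rows of the residual become independent. Since $T_1=I$, (F1) bounds the characteristic function of each by $\exp(-c\sum_{j\in\mathcal J}\|\psi\cdot v_j\|_{\mathbb T}^2)$.

The second alternative in (7) holds on a set of volume $O(D^4n^{4a}/\Delta)$. By (F2), a row lies in a given ball of radius $1/D$ with probability $O(n^{4a}/\Delta)$. It thus has norm $O(n^{a/2}/D)$ with probability $O(n^{6a}/\Delta)$.

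The union bound gives $e^{o(n)}\,O(\tau n^{8a})^{n-o(n)}$. This is at most $e^{-n}$, because $\tau n^{8a}\le n^{-0.4}$. ∎

***The Schur complement.*** Fix a set $P$ of constant size $k$ and a point $z\in\mathcal Z$. We consider two cases.

- *Real case:* $z$ is real. Put $\mathbb K=\mathbb R$, $\kappa=1$ and $\eta=1$.
- *Complex case:* $|\operatorname{Im}z_i|\ge\eta$ for some $i\ge2$. Put $\mathbb K=\mathbb C$ and $\kappa=2$.

Below, $\eta,\epsilon\in(0,1]$ are at least some fixed negative power of $n$. That power affects only the negligible terms and how large $n$ must be.

Write $N(y)=M_{P^c}(y)$ and $\Gamma=N(z)^{-1}$. Let $\mathcal G$ be the event that this inverse exists and $\|\Gamma\|\le2n^7$. For $u\in P$, let $\xi_u\in\{0,1\}^{P^c\times\omega}$ record the types of the edges from $u$ to $P^c$. For a matrix $\xi$ of this shape with columns $\xi^i$, put $\xi(y)=\sum_{i\ge1}y_i\xi^i$. The Schur complement on $P$ is
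$$S(y)_{uv}=M(y)_{uv}-\xi_u(y)^\top N(y)^{-1}\xi_v(y).$$
Its derivative at $z$ in direction $\theta$ is $M(\theta)_{uv}+B_\theta(\xi_u,\xi_v)$, where
$$B_\theta(\xi,\zeta)=\xi(z)^\top\Gamma N(\theta)\Gamma\zeta(z)-\xi(\theta)^\top\Gamma\zeta(z)-\xi(z)^\top\Gamma\zeta(\theta).$$

**Lemma 3.** *Let $\zeta,\zeta'$ be independent of each other and of $G$, each distributed as a difference of two independent copies of $\xi_u$. Uniformly over $\theta\in\mathbb K^{\omega+1}$ with $n^4\eta^{-3}\le|\theta|\le n^C$, the quantity*
$$\mathbb E\big[1_{\mathcal G}\,\mathrm e(\operatorname{Re}B_\theta(\zeta',\zeta))\big]$$
*is negligible.*

*Proof.* We first show that, outside a negligible event, every $N(\vartheta)$ has $cn$ singular values at least $c|\vartheta|$. Put $\beta=\sum_{i\ge1}p_i\vartheta_i$ and
$$E=N(\vartheta)-\beta\mathbf 1\mathbf 1^\top,\qquad b=|\vartheta_0|+\sqrt n\max_{i\ge1}|\vartheta_i|.$$
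By (F3), $\|E\|=O(b)$. The diagonal entries of $E$ equal $\vartheta_0-\beta$. Each of the values $-\beta$ and $\vartheta_i-\beta$ occurs $cn^2$ times off the diagonal. Hence $\|E\|_F^2\ge cnb^2$, so $E$ has $cn$ singular values at least $cb$. A rank-one change loses at most one of them.

Let $\mathcal B$ be the real matrix of the bilinear form $\operatorname{Re}B_\theta$. Put $\ell(y)=y_1$ in the real case, and $\ell(y)=(y_i-\bar z_iy_1)/(z_i-\bar z_i)$ in the complex case. Then $\ell(z)=1$ and $|\ell|\le1/\eta$. In the complex case, also $\ell(\bar z)=0$.

Restrict $B_\theta$ to the matrices with $\xi(y)=\ell(y)g$, where $g\in\mathbb C^{P^c}$. In the coordinate $g$, its matrix is
$$\Gamma N(\vartheta)\Gamma,\qquad\vartheta=\theta-2\ell(\theta)z.$$
In the complex case, the conjugate form $\overline{B_\theta(\bar\xi,\bar\zeta)}$ vanishes on this subspace. So the complex-bilinear extension of $\mathcal B$ restricts to half this matrix.

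We have $\theta=\vartheta-2\ell(\vartheta)z$, so $|\vartheta|\ge c\eta|\theta|/\sqrt n$. Since $\|\Gamma^{-1}\|\le2n$, the matrix $\mathcal B$ has $cn$ singular values at least $c\eta^3|\theta|n^{-5/2}\ge\omega n$.

Delete the rows of $\mathcal B$ belonging to any $\omega n^{1-a/2}$ nodes. At least $cn/2$ of these large singular values remain. The rows of $\zeta$ are independent and bounded, with a fixed positive definite covariance. By Talagrand's convex concentration inequality, a fixed orthogonal projection of $\zeta$ of rank at least $cn/2$ has norm at least $1$, except with probability $e^{-c'n}$. There are $e^{o(n)}$ choices of deleted nodes. So, outside a negligible event, one of the $\omega$ columns of $\mathcal B\zeta$ is spread.

Put $\hat\theta=\theta/|\theta|$, and work over the algebra $\mathbb C[t]/(t^2)\cong\mathbb R^4$. Define vectors $g,w$ by
$$N(z+t\hat\theta)(g+tw)=-\zeta(z+t\hat\theta).$$
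Column $i$ of $\mathcal B\zeta$ equals $\operatorname{Re}(|\theta|z_iw+\theta_ig)$. It has the form $V\phi$, where $V$ is $g+tw$ written in real coordinates. On $\mathcal G$, both $V$ and $\phi$ have polynomial norm.

Dividing the last equation by $1+t\hat\theta_1$ gives the equation of Lemma 2 on $P^c$. Here $T_i$ is multiplication by $(z_i+t\hat\theta_i)/(1+t\hat\theta_1)$. Conditionally on $\zeta$, the right side is fixed. So, outside a negligible event, the spread column has squared distance at least $cn^a$ from the integer vectors. By (F1), the expectation over $\zeta'$ is then at most $\exp(-cn^a)$. It always lies in $[0,1]$, and the lemma follows. ∎

Consider the tuple
$$Z=Z(z)=\big(S(z),\,(\partial_iS(z))_{i\ne1}\big)\in\mathrm{Sym}_k(\mathbb K)^{\omega+1}.$$
Let $Z^{\rm d}$ be its diagonal part, and $Z^{\rm o}\in\mathbb K^\nu$ its off-diagonal part, where $\nu=(\omega+1)\binom k2$. On $\mathcal G$ we have $|Z|\le H:=n^{20}$. Put $L=n^5\eta^{-3}$.

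**Lemma 4.** *Uniformly over coordinate cubes $Q,Q'$ of side $\epsilon$,*
$$\mathbb P(\mathcal G,\,Z^{\rm d}\in Q',\,Z^{\rm o}\in Q)\le C(L\epsilon)^{\kappa\nu}\,\mathbb P(\mathcal G,\,Z^{\rm d}\in Q')+\text{negligible}.$$

*Proof.* Apply (F2). The frequencies $|\phi|\le L$ give the first term.

For $L<|\phi|<1/\epsilon$, condition on the graphs induced on $P$ and $P^c$. Euler's identity gives $S(z)=\sum_iz_i\partial_iS(z)$, so
$$\phi\cdot Z^{\rm o}=\text{constant}+\sum_{u<v}\operatorname{Re}B_{\theta^{uv}}(\xi_u,\xi_v).$$
For some $u<v$ we have $|\theta^{uv}|\ge c|\phi|/\sqrt n\ge n^4\eta^{-3}$.

The indicator of $Z^{\rm d}\in Q'$ is a product of functions of the individual $\xi_w$. Fix all of these except $\xi_u,\xi_v$. The Fourier coefficient becomes
$$\mathbb E\big[g_1(\xi_u)g_2(\xi_v)\,\mathrm e(\operatorname{Re}B_{\theta^{uv}}(\xi_u,\xi_v))\big],\qquad|g_1|,|g_2|\le1.$$
Two applications of Cauchy–Schwarz bound its modulus by the fourth root of $\mathbb E_{\zeta,\zeta'}\,\mathrm e(\operatorname{Re}B_{\theta^{uv}}(\zeta',\zeta))$. Jensen's inequality and Lemma 3 finish the proof. ∎

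***The degenerate tuples.*** Let $\mathcal V$ be the set of complex symmetric tuples $(S,(S_i)_{i\ne1})$ for which some nonzero symmetric $Y$ satisfies $SY=0$ and all $\operatorname{tr}(YS_i)=0$. It is algebraic, since $Y$ ranges over a projective space. Let $\mathcal V_d\subset\mathbb C^\nu$ be its slice with diagonal part $d$.

**Lemma 5.** *Let $k\ge\omega+2$ and $\rho\le1$. Uniformly in $d$, the points of $\mathbb K^\nu$ with norm at most $H$ and distance at most $\rho$ from $\mathcal V_d$ can be covered by $O((H/\rho)^{\kappa(\nu-\omega-1)})$ cubes of side $\rho$.*

*Proof.* We first show that $\mathcal V_d$ has codimension at least $\omega+1$. A zero column in $S$ already imposes $k-1\ge\omega+1$ conditions.

If $S$ has no zero column, no nonzero diagonal $Y$ satisfies $SY=0$. The affine space with prescribed diagonal is then transversal to the corank-$r$ stratum at $S$. So corank $r$ imposes $\binom{r+1}2$ conditions. The choice of $Y$ up to scale has $\binom{r+1}2-1$ parameters. As $Y$ is not diagonal, the trace equations impose $\omega$ further conditions. This gives the claimed codimension. By Bézout's theorem, the total degree of $\mathcal V_d$ is bounded uniformly in $d$.

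Let $X$ be a component, of dimension $m\le\nu-\omega-1$. Let $\Omega\subset\mathbb C$ be the $2\rho$-neighbourhood of $\{t\in\mathbb K:|t|\le H\}$. Its area is $O(\rho^2(H/\rho)^\kappa)$.

By Wirtinger's formula, the volume of $X\cap\Omega^\nu$ is the sum of the volumes, with multiplicity, of its projections to coordinate $m$-planes. It is therefore $O(\operatorname{area}(\Omega)^m)$. By Lelong's bound, $X$ has volume at least $c\rho^{2m}$ in each ball of radius $\rho/2$ centred on $X$ (see Chirka, 1989, for both facts). So a $\rho$-separated set of points of $X$ within distance $\rho$ of the given region has size $O((H/\rho)^{\kappa m})$. The covering follows. ∎

**Lemma 6.** *Let $k\ge k_0:=4(\omega+1)^2+1$. There is $C_1$, depending only on $k$ and $\omega$, such that*
$$\mathbb P\big(\mathcal G,\ \operatorname{dist}(Z,\mathcal V)\le\epsilon\big)\le(n/\eta)^{C_1}\epsilon^{\kappa(\omega+1/2)}.$$

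*Proof.* By enlarging $C_1$, we may assume $\epsilon\le H^{-10}$. Put $\gamma=1/(4\omega+4)$, and partition both coordinate spaces into cubes of side $\epsilon$. Only polynomially many cubes are relevant, so the negligible errors in Lemma 4 can be summed.

The probability that $\mathcal G$ holds and some row of $S(z)$ has all off-diagonal entries at most $2\epsilon^\gamma$ in modulus is at most $(LH)^{O(1)}\epsilon^{\kappa\gamma(k-1)}$. This suffices, since $\gamma(k-1)\ge\omega+1$. Suppose there is no such row, and take $Z^*\in\mathcal V$ within distance $\epsilon$ of $Z$. Let $d$ be the centre of the cube containing $Z^{\rm d}$.

Regard tuples as matrices $S+\sum_it_iS_i$ over the algebra in which all products $t_it_j$ vanish. The set $\mathcal V$ is preserved by $Z\mapsto g^\top Zg$ for invertible $g$ over this algebra. Indeed, if $g_0$ is the constant term of $g$, then $g_0^{-1}Yg_0^{-\top}$ is a new witness.

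For each $u$, choose $v\ne u$ such that the constant term of $Z^*_{uv}$ has modulus at least $\epsilon^\gamma$. Then $Z^*_{uv}$ has an inverse of norm $O(H\epsilon^{-2\gamma})$. Since $H^3\epsilon^{1-4\gamma}=o(1)$, the contraction principle solves
$$Z^*_{uu}+2c_uZ^*_{uv}+c_u^2Z^*_{vv}=d_u$$
in the algebra, with $|c_u|=O(H\epsilon^{1-2\gamma})$. Let $g$ have $u$-th column $e_u+c_ue_v$. It is invertible, and $g^\top Z^*g\in\mathcal V$ has diagonal exactly $d$. Hence $Z^{\rm o}$ is within $\rho=O(H^2\epsilon^{1-2\gamma})$ of $\mathcal V_d$.

Apply Lemmas 4 and 5, and sum over the diagonal cubes. The probability is at most $(LH)^{O(1)}\rho^{\kappa(\omega+1)}$. Finally, $(1-2\gamma)(\omega+1)=\omega+1/2$. ∎

***Completion of the proof.*** Fix $C$, and assume the conclusion of Lemma 1 with $k_0$ as in Lemma 6. Let $y\in\mathcal Z$ be degenerate, with witness $Y$ and associated set $P$.

Let $U$ be the $n\times|P|$ matrix that is the identity on $P$ and satisfies $M(y)U=0$ outside $P$. Then $S(y)=U^\top M(y)U$ and $\partial_iS(y)=U^\top A_iU$. The kernel of $M(y)$ lies in the range of $U$, so $Y=UY_PU^\top$. Thus $Y_P$ witnesses $Z(y)\in\mathcal V$.

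If $z\in\mathcal Z$ and $|z-y|\le n^{-9}$, then $\mathcal G$ holds at $z$. Bounding the first two derivatives of $S$ along the segment from $y$ to $z$ gives
$$\operatorname{dist}(Z(z),\mathcal V)\le n^{30}|z-y|.\tag{8}$$

Let $\eta_0$ be a small negative power of $n$. Suppose first that $|\operatorname{Im}y_i|<\eta_0$ for all $i\ge2$. Since $-y_0$ is an eigenvalue of $\sum_{i\ge1}y_iA_i$, we have $|\operatorname{Im}y_0|\le n\eta_0$. Take an $\eta_0$-net of the real points of $\mathcal Z$, of size $O(\sqrt n\,\eta_0^{-\omega})$. Apply (8) and the real case of Lemma 6 with $\epsilon=n^{32}\eta_0$. Summing over the net and over $P$ gives probability at most $n^{C_2}\eta_0^{1/2}$, with $C_2$ independent of $\eta_0$. Choose $\eta_0$ so that this is at most $n^{-C}$.

The rest of $\mathcal Z$ has a $\delta$-net of size $O(n\delta^{-2\omega})$. The complex case of Lemma 6, with $\eta=\eta_0$ and $\epsilon=n^{30}\delta$, gives total probability at most $(n/\eta_0)^{C_3}\delta$. Here $C_3$ is independent of $\delta$. Taking $\delta$ to be a sufficiently small power of $n$ proves Theorem 1. ∎

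### C.2. The Proof of Proposition 1

Let $X=\{f=0\}\subset\mathbb P^\omega$. At a point of corank one, $\operatorname{adj}M=vv^\top$ for a kernel vector $v$, and $\partial_if=v^\top A_iv$. Transversality says that these derivatives do not all vanish. At higher corank they all vanish. So the smooth locus $X^\circ$ is exactly the corank-one locus of $M$. Since $f'=f$, the pencil $M'$ also has corank one on $X^\circ$. Write $\operatorname{adj}M'=v'v'^\top$ there.

The vectors $v,v'$ are determined up to sign. The two isomorphisms $v\mapsto\pm v'$ between the kernels do not depend on the scaling of $z$. They form an algebraic unramified double cover of $X^\circ$. We show that this cover is trivial.

***Two types:*** By (2), $X=X^\circ$. So $X$ is a smooth plane curve, and hence irreducible. The polynomial $h$ is nonzero of degree $n-1$, so it has finitely many zeros on $X$. Elsewhere, $(\mathbf 1^\top v)^2=(\mathbf 1^\top v')^2\ne0$, and exactly one of the two isomorphisms preserves the sum of coordinates. This gives a section away from finitely many points, so the cover is trivial.

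***Three types:*** By (2), $M$ has corank at most two. Near a point of corank two, it is holomorphically congruent to the direct sum of an invertible matrix and
$$S=\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix},$$
where $S$ vanishes at the point. Transversality says that $\alpha,\beta,\gamma$ are local coordinates on $\mathbb P^3$. So $f$ is a unit times $\alpha\gamma-\beta^2$, and every singularity of $X$ is an ordinary double point.

A point where $M'$ has corank $r$ has multiplicity at least $r$ on $X$. Hence $M'$ has corank at most two, with equality only at double points. At a point of equality, the quadratic part of $f$ is nondegenerate, which forces $\alpha',\beta',\gamma'$ to be local coordinates too.

Both pencils therefore meet the variety of symmetric matrices of corank at least two transversally, in finitely many points. This variety has codimension $3$ and degree $\binom{n+1}3$ (Harris & Tu, 1984). So the two pencils have equally many points of corank two. It follows that $M'$ has corank two at every double point.

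A punctured neighbourhood of a double point is a punctured ball in $\mathbb C^2$ modulo $\pm1$, through $\operatorname{adj}S=(s,t)^\top(s,t)$. Its fundamental group has order two, and $v$ changes sign along the nontrivial loop. The same holds for $v'$. The two sign changes cancel, so our cover extends to an unramified cover of $X$.

Every hypersurface in $\mathbb P^3$, singular or not, is simply connected. This is the Lefschetz theorem (Milnor, 1963, Theorem 7.4) applied to the Veronese embedding. The cover is therefore trivial. Its connected components are algebraic, so it has an algebraic section.

***From the cover to a similarity:*** In both cases, the kernel line bundles on $X^\circ$ are isomorphic. Define a sheaf $\mathcal L$ on $\mathbb P^\omega$ by
$$0\to\mathcal O(-1)^n\xrightarrow{\,M\,}\mathcal O^n\to\mathcal L\to0,$$
and define $\mathcal L'$ likewise. By symmetry, their restrictions to $X^\circ$ are dual to the kernel bundles, so these restrictions are isomorphic. At a double point, both sheaves have depth two by the Auslander–Buchsbaum formula. Hence the isomorphism extends over $X$.

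The resolution gives $H^0(\mathcal L)=\mathbb C^n$. It also shows that the columns of $M$ are a basis of the kernel of
$$H^0(\mathcal L)\otimes H^0(\mathcal O(1))\to H^0(\mathcal L(1)).$$
Thus $M=QM'Q'$ for constant invertible matrices $Q,Q'$. Comparing coefficients of $z_0$ gives $Q'=Q^{-1}$. ∎

### C.3. The Proof of Proposition 2

The *zero pattern* of a list of polynomials at a point records which of them vanish there. Over any field, $m$ polynomials of degree at most $d$ in $b$ variables have at most $\binom{md+b}{b}$ zero patterns (Rónyai et al., 2001). Put $r=\lceil\log^2n\rceil$ and $s=\lceil\log^4n\rceil$.

**Lemma 7.** *Outside a negligible event, for every prime $q$, all eigenspaces of $A_1$ over $\overline{\mathbb F}_q$ have dimension at most $r$.*

*Proof.* Suppose $A_1-\alpha I$ has corank $t>r$ over $\overline{\mathbb F}_q$. Choose a basis of its rows, indexed by $P^c$, where $|P|=t$. By symmetry, the principal submatrix on $P^c$ is invertible, and its Schur complement vanishes.

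Let $\xi_u$ be column $u$ of $A_1$ restricted to $P^c$. Then $(A_1)_P$ is determined by the zero pattern at $\alpha$ of the integer polynomials
$$\xi_u^\top\operatorname{adj}\big((A_1)_{P^c}-xI\big)\,\xi_v\qquad(u<v\text{ in }P).$$
These depend only on pairs not contained in $P$.

They have $n^{O(1)}$ zero patterns over all characteristics together. To see this, factor the nonzero ones over $\mathbb Z$. There are at most $n^3$ distinct nonconstant primitive irreducible factors. By Mignotte's bound, their coefficients have size $e^{O(n\log n)}$. Hence only $n^{O(1)}$ primes divide the content of one of the polynomials or the resultant of two distinct factors. Each such prime contributes at most $n^3+1$ patterns. For any other prime, at most one factor vanishes at $\alpha$, and this determines the pattern.

Each possible value of $(A_1)_P$ has probability at most $e^{-ct^2}$. The failure probability is therefore at most $\sum_{t>r}n^{t+O(1)}e^{-ct^2}$, which is negligible. ∎

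Call a pair *free* if it is not an edge of type $1$. Given $A_1$, free pairs have type $2$ independently, with a fixed probability strictly between $0$ and $1$. By Theorem 1, Lemma 7 and Chernoff's bound, we may condition on an $A_1$ with these properties:

- it has simple spectrum and satisfies the conclusion of Lemma 7;
- every node lies in at least $cn$ free pairs;
- every set of $s$ nodes contains at least $cs^2$ free pairs.

Let $\chi$ be the characteristic polynomial of $A_1$, and let $W$ be a subspace as in the proposition. Then $W\subset W^\perp$, and the action of $A_1$ on the quotient by $W^\perp$ is dual to its action on $W$. So $\chi$ has a repeated root modulo $q$. Its discriminant is a nonzero integer of size at most $(2n)^{n^2}$. This leaves $O(n^2\log n)$ possible primes, and it suffices to prove a uniform negligible bound for each.

Fix $q$. The polynomial $\chi$ has at most $(n+1)^s$ monic divisors $g$ of degree at most $s$ over $\overline{\mathbb F}_q$. Each satisfies $\dim\ker g(A_1)\le rs$. We distinguish two cases by the degree of the minimal polynomial of $A_1$ on $W$.

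***Degree less than $s$:*** For one of these divisors $g$, the space $\mathcal K=\ker g(A_1)$ contains $W$. So it contains some $u\ne0$ with $A_2u\in\mathcal K$.

Fix $g$, and choose a basis $u_1,\dots,u_d$ of $\mathcal K$ that restricts to the standard basis on a set $P$ of $d\le rs$ nodes. Condition on all pairs except those between $P$ and $P^c$. The restrictions of the vectors $A_2u_l$ to $P^c$ are then independent. Each has at least $cn-d$ independent nonconstant coordinates.

One of these restrictions must lie in the span of the earlier ones and the restriction of $\mathcal K$. That span has dimension at most $2d$, so its vectors are determined by at most $2d$ coordinates. The event thus has probability at most $de^{-c'n}$. The sum over $g$ is negligible.

***Degree at least $s$:*** Then $W$ contains a vector $u$ whose minimal polynomial $g$ has degree exactly $s$. The matrix
$$U=[u,A_1u,\dots,A_1^{s-1}u]$$
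has an invertible submatrix $U_0$ on some set $P$ of $s$ rows. Since $W$ is isotropic and invariant, $U^\top A_2U=0$.

Fix $g$ and $P$, for which there are $n^{O(s)}$ choices. Let $\tilde A$ be $A_2$ with its block on $P$ replaced by zero, and condition on $\tilde A$. Then
$$(\det U_0)^2\,(A_2)_P=-(\operatorname{adj}U_0)^\top U^\top\tilde A\,U\operatorname{adj}U_0.$$
The entries on the right are polynomials of degree at most $2s$ in the at most $rs$ coordinates of $u\in\ker g(A_1)$. Their zero pattern determines $(A_2)_P$. This block therefore has at most $s^{O(rs)}$ admissible values, each of probability at most $e^{-cs^2}$.

The total probability is at most $n^{O(s)}s^{O(rs)}e^{-cs^2}$, which is negligible. ∎
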